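# Deciding Lipschitz robustness of timed automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A timed system is $K$-robust if moving each input by at most $\delta$ moves each output by at most $K\delta$. This is a parametric timed hyperproperty: it compares two runs, for all values of the unknown $\delta$. We study it for arbitrary dense-time timed automata with inputs, outputs and silent edges. We consider finite accepting runs, and measure deviation by the largest difference between corresponding timestamps.

We show that $K$-robustness is decidable for rational $K$. With numbers in binary, it is PSpace-complete when $\delta$ ranges below a given bound, and coNExpTime-complete when $\delta$ is unrestricted. Uniform continuity is also decidable, and it implies $K$-robustness for some $K$ and all small $\delta$. The existence of a constant $K$ valid for all $\delta$ is decidable too. In contrast, $K$-robustness is undecidable for every irrational algebraic $K>0$.

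## 1 Introduction

Timed automata (TAs) [AD94] model real-time systems by means of clocks. Many requirements on such systems are hyperproperties, that is, they compare several runs. Waga and André [WA24] introduced a logic for them, Ext-HyperPTCTL, in which timing constants may be left as parameters. Their leading example concerns robustness: can two runs that receive the same inputs at the same instants produce an output more than $p$ time units apart?

In practice, two executions do not receive their inputs at the same instants. The designer therefore needs to know how much an input jitter $\delta$ can be amplified. Henzinger [Hen08] proposed continuity as the right notion of robustness, and Henzinger, Otop and Samanta [HOS16] formalized it for timed systems by a Lipschitz constant $K$. Schematically, a violation reads as follows in the notation of [WA24]:

$$\tilde\exists\delta\;\tilde\exists\varepsilon\;\big(\varepsilon\ge K\delta\ \wedge\ \exists\pi_1,\pi_2.\ \mathrm{InputsWithin}(\delta)\ \mathcal U\ \mathrm{OutputsApart}(\varepsilon)\big).$$

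This question raises three difficulties. First, parameters occur in comparisons of event times (the $\mathit{LAST}$ predicates), which the decidable classes of [WA24] forbid. Second, an upper-bound parameter is tied to a lower-bound parameter by a linear constraint, which makes emptiness undecidable in general [BLT09]. Third, one run may get arbitrarily many events ahead of the other. When they match events one to one, both [WA24] and [HOS16] exclude this by assumption.

We make no such assumption, and we allow nondeterminism, silent edges and any number of clocks. Runs are finite, and timed words are compared by the largest difference between corresponding timestamps. We address two questions:

- *Robustness checking*: is a given constant $K$ valid?
- *Continuity*: does the output deviation vanish with the input jitter, and is any constant valid?

Our procedure has three steps. If a violation exists, then one exists just below a fraction $\gamma$ of bounded denominator. Such a violation is witnessed by a pair of runs with integer timestamps, together with a finite-state condition on the constraints that they meet with equality. Finally, we compose the automaton with itself by synchronizing the copies on their inputs rather than on time. The difference between their local times is then a single counter bounded by $\gamma$.

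### 1.1 Contributions

In the setting above, we prove the following.

1. Robustness checking is decidable for rational constants. With numbers in binary, it is PSpace-complete for bounded jitter and coNExpTime-complete for unbounded jitter (Theorem 13).
2. A uniformly continuous TA is Lipschitz for small jitter. Uniform continuity and the existence of a global Lipschitz constant are decidable (Theorem 15).
3. For every irrational algebraic $K>0$, checking $K$-robustness is undecidable (Theorem 18). Hence the valid constants cannot be synthesized as a finite union of intervals with algebraic endpoints (Corollary 19).

We know of no earlier decision procedure for Lipschitz robustness of unrestricted TAs under this distance.

## 2 Related works

### 2.1 Parametric timed hyperproperties

Reachability-emptiness is undecidable for parametric TAs [AHV93], even with a single rational parameter [Mil00]. It is decidable when lower-bound and upper-bound parameters are separate and independent [HRSV02]. Waga and André [WA24] reduce nest-free hyperproperties to parametric TAs by a time-synchronous self-composition, which yields a semi-algorithm. Decision procedures for execution-time opacity, which compares only the total durations of runs, exist for one-clock parametric TAs [AAL24].

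### 2.2 Robustness

The closest work is [HOS16], from which we take the notion of $K$-robustness. It gives PSpace procedures for functional transducers whose inputs and outputs stay synchronized, and for distances that accumulate discrepancies. For the distance that matches events one to one, it also assumes a minimal separation between events and a bounded delay. Our distance, taken from [GHJ97], is a maximum rather than a sum. For discrete transducers, $K$-robustness is undecidable in general [HOS14].

Robust model checking [Pur00, BMS11] enlarges the guards of a single run and asks whether a property survives. It does not compare the size of a perturbation with the size of its effect.

### 2.3 Techniques

Our integer witnesses combine digitization [HMP92] with an analysis of tight constraints like that of shrunk zones [SBM14]. Lemma 11 is the classical bounded-delay argument for functional transducers [BCPS03]. Lemma 12 uses linear path schemes [LS04].

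The hardness proof uses the encoding of truth assignments by primes from [SM73]. Common multiples of many periods also appear in the lower bounds of [DL26] for execution-time opacity.

The invariance of TAs under the time changes of Lemma 14 is well known [BL12]. Limitedness of counter automata was applied to TAs in [AKY10].

Miller [Mil00] showed that irrational constants in guards make reachability undecidable. In Theorem 18 the irrational number is available only as an upper bound, and we recover exact tests through chip-firing [BLS91].

## 3 Preliminaries

### 3.1 Timed automata

**Definition 1 (TA).** A TA $\mathcal A$ has finite sets of locations, clocks and edges, an initial location, and a set of accepting locations. Each edge has a source, a target, a guard, a set of clocks to reset, and a label. A label is an input, an output, or silent. A guard is a conjunction of atoms $x\bowtie n$, with $x$ a clock, $n\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

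A *run* is a finite sequence $(e_1,t_1)\cdots(e_m,t_m)$ with real timestamps $0\le t_1\le\dots\le t_m$. Its edges form a path from the initial location to an accepting one, and the guard of $e_i$ holds at time $t_i$. All clocks start at $0$.

We also allow location invariants. They are convex, so they can be moved into the guards of the adjacent edges, and our algorithms assume that this has been done.

The edge sequences of runs are recognized by the region automaton, which has exponential size, and reachability is PSpace-complete [AD94]. Multiplying all constants by $M$ multiplies all timestamps by $M$; we call this *scaling*.

### 3.2 Difference constraints

We view a constraint $t_v-t_u\le c$ as an arc $u\to v$ of weight $c$, and $t_v-t_u<c$ as a *strict* arc. The *closure* of a system makes all its arcs non-strict. The following is standard.

**Lemma 2.** A finite system has a real solution iff each simple cycle either has positive weight, or has weight zero and no strict arc. If all weights are integers, rounding down a solution of the closure gives a solution of the closure.

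### 3.3 Cost monadic logic

Cost monadic logic extends monadic second-order logic (MSO) with atoms $|X|\le N$, used positively, where $N$ is a single bound variable. A sentence maps a structure to the least $N$ that makes it true, or to $\infty$ if there is none.

**Theorem 3 ([CL10]).** It is decidable whether the function defined by a sentence of cost monadic logic is bounded on a given regular set of finite trees.

The same then holds on a context-free set of words. Indeed, the derivation trees of a grammar form a regular set, and the yield of a tree is MSO-definable in the tree.

## 4 Lipschitz robustness

### 4.1 Definitions

For timed words with the same sequence of labels and with timestamps $t_i$ and $t'_i$, the distance is $\max_i|t_i-t'_i|$. It is $0$ for two empty words, and $\infty$ if the label sequences differ. For a pair of runs, $d_{\rm in}$ and $d_{\rm out}$ denote the distances between their projections on inputs and on outputs.

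**Definition 4 (robustness).** Let $K>0$, $C\ge0$ and $0<\Delta\le\infty$. A TA is *$(K,C,\Delta)$-robust* if every pair of runs satisfies

$$d_{\rm in}<\Delta\ \Longrightarrow\ d_{\rm out}\le C+K\,d_{\rm in}.$$

It is *$K$-robust* if it is $(K,0,\infty)$-robust. Its *modulus of continuity* is $\omega(\delta)=\sup\{d_{\rm out}\mid d_{\rm in}<\delta\}$, with $\sup\emptyset=0$. It is *uniformly continuous* if $\omega(\delta)\to0$ as $\delta\to0$.

The constant $C$ leaves room for nondeterministic response times.

**Example 5 (pulse receiver).** A receiver reads the two inputs that start and stop a pulse. If the width is at most $1$, it acknowledges at once. If the width is in $[2,3]$, it acknowledges $5$ time units after the stop. It accepts no other width.

Two pulses of the same kind give $d_{\rm out}\le d_{\rm in}$. Pulses of different kinds give $d_{\rm in}\ge\frac12$ and $d_{\rm out}\le5+d_{\rm in}$. Both bounds are attained by $[0,2]$ and $[\frac12,\frac32]$. So the receiver is $(1,0,\frac12)$-robust, and it is $K$-robust exactly for $K\ge11$.

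### 4.2 Problems

All numbers are written in binary.

> **Robustness checking problem**
> Input: a TA $\mathcal A$, rationals $K>0$ and $C\ge0$, and $\Delta\in\mathbb Q_{>0}\cup\{\infty\}$.
> Problem: decide whether $\mathcal A$ is $(K,C,\Delta)$-robust.

> **Continuity problems**
> Input: a TA $\mathcal A$.
> Problem: decide whether $\mathcal A$ is uniformly continuous, and whether it is $K$-robust for some $K$.

## 5 Reduction of robustness to bounded counter automata

### 5.1 Patterns and critical tolerances

**Definition 6 (pattern).** A *pattern* $P$ is a pair of edge sequences, its copies $1$ and $2$, that lead from the initial location to accepting ones and have the same sequence of input labels. Its vertices are an origin $0$ and the *events*, i.e., the edge occurrences of both copies. For $\delta\ge0$, the system $G_P(\delta)$ contains:

- $t_u\le t_v$, for each event $v$, where $u$ is the previous event of its copy, or the origin;
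- $t_v-t_u\bowtie n$, for each atom $x\bowtie n$ in the guard of $v$, where $u$ is the last earlier event of that copy that resets $x$, or the origin;
- two *tolerance arcs* $t_v-t_u\le\delta$ and $t_u-t_v\le\delta$, where $u$ and $v$ are the $i$-th inputs of the two copies.

The solutions with $t_0=0$ are exactly the pairs of runs that follow $P$ and have $d_{\rm in}\le\delta$.

We call $P$ *conflicting* if its copies have different sequences of output labels. An output $o$ of copy $1$ and an output $o'$ of copy $2$ *correspond* if they have the same rank among the outputs of their copies. Let $S_{P,o,o'}(\delta)$, or $S(\delta)$ for short, be $G_P(\delta)$ together with

$$t_o-t_{o'}>C+K\delta .$$

This *violation arc* $o\to o'$ is strict and has weight $-C-K\delta$.

By the symmetry between the copies, $\mathcal A$ fails to be $(K,C,\Delta)$-robust iff one of the following holds for some $\delta\in[0,\Delta)$:

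- **(V1)** $G_P(\delta)$ is solvable for some conflicting $P$;
- **(V2)** $S_{P,o,o'}(\delta)$ is solvable for some $P$ and corresponding $o,o'$.

Solvability of $S(\delta)$ is not monotone in $\delta$. However, it can be lost only at points of a discrete set that does not depend on the automaton. Write $K=p/q$ and $C=s/q$ with $p,q,s\in\mathbb N$. A positive rational is *critical* if it equals $\Delta$ or has denominator at most $p$. We say that a statement holds *just below* $\gamma$ if it holds for all $\delta<\gamma$ close enough to $\gamma$.

**Lemma 7 (critical tolerances).** $S(\delta)$ is solvable for some $\delta\in[0,\Delta)$ iff it is solvable just below some critical $\gamma\le\Delta$.

*Proof.* Only the forward direction needs an argument. Let $S(\delta_0)$ be solvable, and let $\gamma\le\Delta$ be the least critical number greater than $\delta_0$. We check the criterion of Lemma 2 for $\delta\in[\delta_0,\gamma)$.

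Consider a simple cycle with $k$ tolerance arcs. If it avoids the violation arc, its weight is $n+k\delta$ for some $n\in\mathbb Z$, which is nondecreasing in $\delta$. Otherwise it uses that arc exactly once. Its weight is then $n-C+(k-K)\delta$, which is positive at $\delta_0$. If $k\ge K$, the weight stays positive. If $k<K$, it stays positive until

$$\delta=\frac{qn-s}{p-qk}.$$

This number is critical and greater than $\delta_0$, so it is at least $\gamma$. ∎

### 5.2 Integer witnesses

Scaling $\mathcal A$, $C$ and $\Delta$ by the denominator of $\gamma$ makes $\gamma$ an integer and leaves $K$ unchanged.

**Definition 8 (witness).** Let $\gamma\ge1$ be an integer, and let $\tau$ be an integer solution of the closure of $G_P(\gamma)$ with $\tau_0=0$. An arc $u\to v$ is *tight* if $\tau_v-\tau_u$ equals its weight. We call $\tau$ a *$\gamma$-witness* if no cycle of tight arcs contains a strict arc or a tolerance arc. Given $o$ and $o'$, the witness is *light* if every tight walk from $o'$ to $o$ has fewer than $K$ tolerance arcs.

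**Lemma 9 (correctness of witnesses).** Let $\gamma\ge1$ be an integer.

1. An integer solution $\tau$ of the closure of $G_P(\gamma)$ with $\tau_0=0$ is a $\gamma$-witness iff $G_P(\delta)$ is solvable for some $\delta<\gamma$. In that case, $\tau$ is a limit of pairs of runs that follow $P$ and have $d_{\rm in}<\gamma$.
2. $S(\delta)$ is solvable just below $\gamma$ iff there is a $\gamma$-witness with $\tau_o-\tau_{o'}>C+K\gamma$, or a light $\gamma$-witness with $\tau_o-\tau_{o'}\ge C+K\gamma$.

*Proof.* (1) The weight of a cycle of $G_P(\gamma)$ is the sum of the slacks of $\tau$ along it. So this weight is nonnegative, and it is zero iff the cycle is tight. At $\delta<\gamma$, a cycle with $k$ tolerance arcs loses $k(\gamma-\delta)$. By Lemma 2, $G_P$ is solvable just below $\gamma$ iff $\tau$ is a witness. Solvability of $G_P(\delta)$ is monotone in $\delta$, which gives the equivalence.

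If $t$ solves $G_P(\delta)$ with $\delta<\gamma$ and $t_0=0$, then for $0<\lambda\le1$ the point $(1-\lambda)\tau+\lambda t$ is a pair of runs with $d_{\rm in}<\gamma$.

(2) Suppose that $S$ is solvable just below $\gamma$. By continuity, every simple path from $o'$ to $o$ in $G_P(\gamma)$ has weight at least $C+K\gamma$, and this weight is an integer. So adding $t_o-t_{o'}\ge\lceil C+K\gamma\rceil$ to the closure creates no negative cycle. Lemma 2 gives an integer solution $\tau$, which is a witness by (1).

If $\tau_o-\tau_{o'}=C+K\gamma$, a tight walk from $o'$ to $o$ with $k$ tolerance arcs forces $t_o-t_{o'}\le C+K\gamma-k(\gamma-\delta)$ in $G_P(\delta)$. Solvability of $S(\delta)$ then gives $k<K$, so $\tau$ is light.

Conversely, take a witness as in the statement. It solves the closure of $S(\gamma)$. Simple cycles of positive weight keep a positive weight just below $\gamma$. A simple cycle of weight zero is tight. If it avoids the violation arc, it has neither a strict arc nor a tolerance arc, so it meets the criterion of Lemma 2 at every $\delta$. Otherwise $\tau_o-\tau_{o'}=C+K\gamma$, so $\tau$ is light, and the cycle has weight $(K-k)(\gamma-\delta)>0$ at $\delta<\gamma$. ∎

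### 5.3 Self-composition along the inputs

A *bounded counter automaton* is a finite automaton with a counter $c$. Each transition has an effect on $c$ and a weight, both in $\{-1,0,1\}$. It also has one of the guards $c=0$, $0<c<\gamma$ and $c=\gamma$. For an integer $\gamma\ge1$, a *$\gamma$-run* starts in the initial state with $c=0$, keeps $c$ in $[0,\gamma]$, and ends in an accepting state. Its weight is the sum of the weights of its transitions.

We encode a pattern with a $\gamma$-witness $\tau$ as a word with three kinds of letters:

- $\mathsf{tick}_1$ and $\mathsf{tick}_2$, which advance the time of one copy by one unit;
- a non-input edge of one copy;
- a pair of input edges with the same label, one for each copy.

Each copy lists its events in order, and $\tau_v$ is the number of ticks of its copy before $v$. Trailing ticks are allowed. Each event letter records which of the arcs that it creates are tight. Optionally, one output $o$ of copy $1$ and one output $o'$ of copy $2$ are *marked*.

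The *offset* of a prefix is its number of $\mathsf{tick}_1$ minus its number of $\mathsf{tick}_2$. The word is a *$\gamma$-encoding* if all offsets lie in $[-\gamma,\gamma]$.

**Lemma 10 (recognizing witnesses).** Every $\gamma$-witness has a $\gamma$-encoding. There is a bounded counter automaton $\mathcal B$, independent of $\gamma$, whose $\gamma$-runs read exactly the $\gamma$-encodings of $\gamma$-witnesses. On a marked encoding, the weight is $\tau_o-\tau_{o'}$ and the last state tells whether the witness is light. States of $\mathcal B$ have polynomially many bits, and transitions can be checked in polynomial time.

*Proof.* The offset lies in $[-\gamma,\gamma]$ at the origin and at each pair of inputs. Between two such points, we first emit one tick of each copy for as long as both need one. As $\gamma\ge1$, one of the two orders of these ticks stays in range. The remaining ticks move the offset monotonically to its target. After the last input, we pad the shorter copy with trailing ticks. We then insert the other events at their times.

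The counter of $\mathcal B$ holds the absolute value of the offset, and the control holds its sign. For each copy, the control also holds the location, the clock values capped above the largest constant, and whether a tick has occurred since the last event. This suffices to check the closure of the guards and the tightness records. In particular, a tolerance arc is tight iff $c=\gamma$ and the sign matches its direction.

Call a vertex *live* if it is the last event of a copy, the last reset of a clock in a copy, or a marked output. The origin plays the first two roles initially. For each ordered pair of live vertices, the control stores:

- whether a tight walk leads from the first to the second;
- whether some such walk has a strict arc;
- the largest number of tolerance arcs on such a walk, capped at $\lceil K\rceil$.

New arcs touch only live and new vertices, so this table can be updated by closing it under concatenation. Every new cycle passes through a new vertex, so $\mathcal B$ can reject a forbidden cycle as soon as it appears. The final entry for $(o',o)$ decides lightness.

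Finally, each $\mathsf{tick}_1$ before $o$ has weight $1$, each $\mathsf{tick}_2$ before $o'$ has weight $-1$, and all other letters have weight $0$. ∎

It remains to check that the marked outputs correspond. The *lag* of a prefix is the absolute difference between the numbers of outputs of the two copies. Correspondence can be checked by adding $1$ for each output of copy $1$ up to $o$, subtracting $1$ for each output of copy $2$ up to $o'$, and testing the total for zero. When $o$ and $o'$ correspond, this sum never exceeds the lag in absolute value.

Let $\mathcal B_n$ be $\mathcal B$ restricted to marked encodings, with this check performed in the control within $[-n,n]$.

**Lemma 11 (bounded lag).** Let $\mathcal N$ be a finite automaton with $n$ states over the encoding alphabet. If $\mathcal N$ accepts no conflicting word, then every prefix of an accepted word has lag at most $n$. The existence of a conflicting accepted word can be verified nondeterministically while storing one state, one label and $O(\log n)$ further bits.

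*Proof.* A prefix of an accepted word can be completed to an accepted word with fewer than $n$ letters. Each letter changes the lag by at most $1$, and the final lag is $0$. This gives the first claim.

For the second, we guess an accepted word letter by letter. We report a conflict if the lag exceeds $n$ at some point, if the final lag is nonzero, or if two guessed corresponding outputs have different labels. ∎

### 5.4 Worked example

Take the receiver of Example 5 with $K=10$ and $C=0$. Let copy $1$ read a long pulse and copy $2$ a short one. Then $S(\delta)$ is solvable exactly for $\frac12\le\delta<\frac59$, and $\frac59$ is critical.

After scaling by $9$, we have $\gamma=5$. Give copy $1$ the timestamps $0,18,63$ and copy $2$ the timestamps $5,13,13$. This is a $5$-witness, and its deviation is $50=K\gamma$, so it is not itself a violation. But every tight walk from $o'$ to $o$ has a single tolerance arc. The witness is therefore light, and it certifies a violation just below $\gamma$.

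## 6 Decidability and complexity

### 6.1 Rational constants

The following lemma, proved in Appendix A.1, treats all values of $\gamma$ at once.

**Lemma 12.** Given a bounded counter automaton and rationals $K$ and $C$, deciding whether some $\gamma\ge1$ admits a $\gamma$-run of weight $>C+K\gamma$ is in NP. The same holds with $\ge$.

**Theorem 13 (complexity of robustness checking).** Robustness checking is PSpace-complete for finite $\Delta$, and coNExpTime-complete for $\Delta=\infty$. Both lower bounds hold for $C=0$.

*Proof.* We reduce to bounded counter automata. Suppose that all encodings of witnesses under consideration have lag at most $n$. By Lemmas 7, 9 and 10, (V2) holds iff the following is true for some critical $\gamma\le\Delta$, after scaling by its denominator:

> $(*)$ $\mathcal B_n$ has a $\gamma$-run of weight $>C+K\gamma$, or a $\gamma$-run of weight $\ge C+K\gamma$ that reads a light witness.

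*Upper bound for finite $\Delta$.* Every critical $\gamma\le\Delta$ has polynomially many bits. For each of them, after scaling, the configurations of $\mathcal B$ form a finite automaton $\mathcal N_\gamma$ of exponential size. By Lemmas 2 and 9(1), (V1) holds iff $\mathcal N_\Delta$ accepts a conflicting word. Lemma 11 checks this in polynomial space.

If (V1) fails, no $\mathcal N_\gamma$ accepts a conflicting word, so we may take its size as $n$. We guess $\gamma$ and check $(*)$ on the fly in the configuration graph of $\mathcal B_n$. It suffices to guess either a suitable run no longer than the number of configurations, or a cycle of positive weight on some run. This takes nondeterministic polynomial space.

*Upper bound for $\Delta=\infty$.* Let $\mathcal N$ be the product of two copies of the region automaton. It synchronizes them on inputs, and ignores ticks, tightness records and marks. Then (V1) holds iff $\mathcal N$ accepts a conflicting word, which Lemma 11 decides.

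Suppose that (V1) fails, and let $n$ be the size of $\mathcal N$. By Lemma 9(1), $\mathcal N$ accepts every encoding of a witness, for every $\gamma$ and every scaling. So $n$ bounds all lags. We guess a denominator $M\le p$, scale by $M$, and build $\mathcal B_n$ in exponential time. Lemma 12 then decides whether $(*)$ holds for some integer $\gamma\ge1$. Hence non-robustness is in NExpTime.

*Lower bound for finite $\Delta$.* We reduce from reachability. We make all edges silent, and add two edges with different outputs from the target to a new, unique accepting location. The result is robust iff the target is unreachable.

*Lower bound for $\Delta=\infty$.* We reduce from succinct 3-SAT, which is NExpTime-complete [PY86]. An instance is a circuit that describes a 3-CNF with $m$ clauses, where $m$ and the number of variables may be exponential.

An integer $h\ge1$ encodes the assignment in which variable $i$ is true iff the $i$-th prime divides $h$. Every assignment has a code. Let $W$ be the set of words

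$$w=\mathsf{up}^{h_0}\,\mathsf{down}^{2h_1}\,\mathsf{up}^{2h_2}\,\mathsf{down}^{2h_3}\cdots$$

with $m+1$ nonempty blocks, such that $h_j$ satisfies clause $j$ for $1\le j\le m$.

A polynomial-space machine recognizes $W$ letter by letter. It keeps $j$, the parity of the position in the block, and the residues of $h_j$ modulo the three primes of clause $j$. Let $T$ be an exponential bound on its number of steps per letter.

A TA of polynomial size simulates this machine at one step per time unit, using silent edges. It keeps the state and the head position in its location. Each binary tape cell has a clock, which is reset at every step at which the cell holds $1$. Before each input, the TA guesses the letter and updates the machine, idling if time is left.

The TA accepts the input words in $W$, in one of two modes:

- In mode 1, each input comes $T+1$ time units after the previous one, or after time $0$ for the first. The only output comes one time unit after the last input.
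- In mode 2, this delay is $T+2$ for $\mathsf{up}$ and $T$ for $\mathsf{down}$. The only output, with the same label, comes at time $0$.

Two runs on $w$ in the same mode have $d_{\rm out}=0$. In different modes, they have $d_{\rm out}=(T+1)|w|+1$ and $d_{\rm in}=g$, where $g$ is the largest value of $|\#\mathsf{up}-\#\mathsf{down}|$ over the prefixes of $w$.

Every $h_j$ is at most $g$. Hence $|w|\le(2m+1)g$, with equality iff $h_0=\dots=h_m$. Set $K=(T+1)(2m+1)$. Then $d_{\rm out}>Kd_{\rm in}$ holds exactly in the case of equality. So the TA is not $K$-robust iff a single $h$ satisfies all clauses. ∎

### 6.2 Continuity

**Lemma 14 (stretching).** If $\omega(\delta_0)<\frac12$ for some $\delta_0>0$, then $\mathcal A$ is $(\frac1{2\delta_0},0,\delta_0)$-robust.

*Proof.* Suppose that a pair of runs has $d_{\rm in}<\delta_0$ and $D:=d_{\rm out}>d_{\rm in}/(2\delta_0)$. Then $0<D<\frac12$. Let $J$ be the interval of length $D$ between two corresponding outputs that realize $D$.

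Let $h$ be the continuous function with $h(0)=0$ that has slope $\frac1{2D}$ on $J+\mathbb Z$ and slope $\frac1{2(1-D)}$ elsewhere. It is increasing, and $h(t+1)=h(t)+1$. So it preserves every constraint $t-t'\bowtie n$ with $n\in\mathbb Z$, and it maps runs to runs.

The image pair has output distance at least $\frac12$, and input distance at most $d_{\rm in}/(2D)<\delta_0$. This contradicts $\omega(\delta_0)<\frac12$. ∎

**Theorem 15 (decidability of continuity).**

1. A TA is uniformly continuous iff it is $(K,0,\Delta)$-robust for some $K,\Delta>0$. This property is decidable.
2. A TA is $K$-robust for some $K$ iff it is uniformly continuous and $\omega(\delta)<\infty$ for all real $\delta>0$. This property is decidable.

*Proof.* (1) The equivalence follows from Lemma 14. To decide the property, we reduce to Theorem 3.

By Lemma 14, a TA that is not uniformly continuous has $\omega\ge\frac12$ everywhere. We scale by $5$, so that this bound becomes $\frac52$.

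Let $\mathcal L$ be the set of $1$-encodings of $1$-witnesses that are conflicting, or that have corresponding marked outputs and weight at least $2$. This language is effectively context-free. Indeed, $\mathcal B$ has finitely many configurations for $\gamma=1$, and comparing output ranks needs one counter. The running weight equals the offset until the first mark and is monotone afterwards, so it can be capped.

To each word of $\mathcal L$ we associate a graph. Its vertices are those of the pattern, and two more, $\bot$ and $\top$. Its arcs are:

- the tight arcs that are not tolerance arcs, with length $0$;
- for paired inputs $u,v$ with $\tau_u=\tau_v$, the arcs $u\to v$ and $v\to u$, with length $1$;
- for paired inputs $u,v$ with $\tau_v=\tau_u+1$, the arcs $\bot\to v$ and $u\to\top$, with length $1$.

The *cost* of the word is the distance from $\bot$ to $\top$, possibly $\infty$. We claim that $\mathcal A$ is uniformly continuous iff the cost is bounded on $\mathcal L$.

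Suppose that $\mathcal A$ is not uniformly continuous, and let $0<\delta<1$. There is a pair of runs $t$ with $d_{\rm in}<\delta$ that is conflicting or has $t_o-t_{o'}\ge2$ for corresponding outputs. By Lemmas 2 and 9(1), $\tau=\lfloor t\rfloor$ is a $1$-witness, and it has an encoding in $\mathcal L$. Put $f=t-\tau$, $f_\bot=0$ and $f_\top=1$.

Every arc $u\to v$ of length $l$ satisfies $f_v\le f_u+l\delta$. This is immediate for the first two kinds of arcs. For the third kind, $1+f_v-f_u<\delta$ gives both $f_v<\delta$ and $1<f_u+\delta$. So the cost is at least $1/\delta$.

Conversely, suppose that a word of $\mathcal L$ has cost at least $n\ge1$. Put

$$f_v=\min\{\mathrm{dist}(\bot,v),\,n\}/n\qquad\text{and}\qquad t_v=\tau_v+f_v-f_0 .$$

Consider an arc $u\to v$ of the pattern that is not a tolerance arc. If it is tight, then $f_v\le f_u$; otherwise its slack is at least $1$. In both cases $t$ satisfies its closure.

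Paired inputs with $\tau_u=\tau_v$ are at most $1/n$ apart. If $\tau_v=\tau_u+1$, then $f_v\le1/n$ and $f_u\ge1-1/n$, so they are at most $2/n$ apart. Moreover, the pattern is conflicting or $t_o-t_{o'}\ge1$.

By Lemma 9(1), some pair of runs follows the pattern. Moving $t$ slightly towards that pair gives a pair of runs with $d_{\rm in}<3/n$ and $d_{\rm out}\ge\frac12$. Thus an unbounded cost contradicts uniform continuity, which proves the claim.

The graph is MSO-definable in the word, since tightness is recorded in the letters and last resets are first-order definable. Consider the sentence stating that, for some set $X$ of at most $N$ positions, $\top$ is reachable from $\bot$ using only arcs of length $0$ and arcs created at positions in $X$. A position creates at most two arcs of length $1$. So this sentence of cost monadic logic defines the cost up to a factor of $2$, and Theorem 3 applies.

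(2) The conditions are clearly necessary. We first test (V1) for $\Delta=\infty$ as in Theorem 13. If it holds, $\omega$ takes the value $\infty$. Otherwise, let $\mathcal B_n$ be as in that proof, without scaling, and let $N$ be its number of states.

By Lemma 9(1), every $\gamma$-run of $\mathcal B_n$ has weight at most $\omega(\gamma)$. Conversely, take a pair of runs with $d_{\rm in}<\gamma$ and corresponding outputs $o,o'$. Rounding it down yields a $\gamma$-run of weight greater than $t_o-t_{o'}-1$. So $\omega(\gamma)$ is finite iff the weights of the $\gamma$-runs are bounded above.

There are $N(\gamma+1)$ configurations. A run of weight at least $N(\gamma+1)$ therefore contains a cycle of positive weight, which can be repeated. Hence $\omega$ is finite everywhere iff no $\gamma$ admits such a run, and Lemma 12 decides this.

In that case $\omega(\gamma)\le N(\gamma+1)$ for all integers $\gamma\ge1$. If $\mathcal A$ is also uniformly continuous, take $\delta_0$ as in Lemma 14, which covers the pairs with $d_{\rm in}<\delta_0$. The pairs with $\delta_0\le d_{\rm in}<\infty$ satisfy

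$$d_{\rm out}\le N(d_{\rm in}+2)\le N(1+2/\delta_0)\,d_{\rm in}.\qquad∎$$

By Theorems 13 and 15, the optimal Lipschitz constant can be computed to any precision by bisection. We now show that it cannot be computed exactly as an algebraic number.

### 6.3 Irrational constants

Fix an irrational algebraic $\theta>0$ of degree $r$. Lemmas 16 and 17 are proved in Appendices A.2 and A.3.

**Lemma 16 (balanced vectors).** There are a vector $y\in\mathbb R^r$ with positive entries and vectors $v_1,\dots,v_r$ in the hyperplane $H=\{z\mid y\cdot z=0\}$ such that:

1. $v_j=a_j+\theta b_j$ with $a_j\in\mathbb Z^r$ and $b_j\in\mathbb N^r$;
2. the $j$-th entry of $v_j$ is negative, and its other entries are positive;
3. the map $m\mapsto\sum_jm_jv_j$ is injective on $\mathbb N^r$, and its image $\mathcal D$ is dense in $H$.

A *timer* is a tuple $(z^1,\dots,z^r)$ of points of $H$. *Step $j$* is enabled if $z^h_j>0$ for all $h$, and it adds $v_j$ to every point. The timer has *expired* if $z^h_i>0$ for all $i\ne h$. Both conditions use only lower bounds. A timer has *length $n$* if some sequence of $n$ steps makes it expire.

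**Lemma 17 (timers).**

1. Let a timer have length $n$. Then every sequence of $k$ steps from it has $k\le n$. If $k=n$, the result has expired and enables no step. If $k<n$, the result enables a step and has not expired.
2. There is a bounded set $U\subseteq H$ such that timers of arbitrarily large length, with all points in $\mathcal D$, can be run to expiry inside $U$.

**Theorem 18 (undecidability for irrational constants).** For every fixed irrational algebraic $K>0$, it is undecidable whether a TA is $K$-robust.

*Proof.* Let $\theta=2/K$ and $\Lambda=\lceil\theta\rceil$. We reduce from the halting problem of two-counter machines, through an intermediate model.

*Programs.* A program has a finite nondeterministic control and real variables, initially $0$. The variables must stay in $(-R,R)$, for a given integer $R$. The instructions are $z:=z\pm1$, $z:=z'$, the test $z>0$, and the *gain* $z:=z+\lambda$, where the execution chooses $\lambda\in[0,\Lambda]$.

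*From machines to programs.* We build a program that has an accepting execution with all gains below $\theta$ iff the machine halts. To "add $v_j$", the program adds $a_j$ and then performs on each entry as many gains as $b_j$ prescribes. This is exact when all gains equal $\theta$.

The program first builds a timer $Z$ by adding arbitrary sequences of vectors $v_j$ to each of $r$ points. It represents each counter by two copies of $Z$. One copy takes a step at each increment, and the other at each decrement. A decrement is made only after a test has found the counter nonzero.

To test a counter, the program duplicates its two timers and advances the duplicates in lockstep. It answers "zero" if both have expired. It answers "nonzero" if the first has expired and the second still enables a step.

Take an accepting execution with all gains below $\theta$. Replace every gain by $\theta$, ignoring the range $(-R,R)$. No value decreases, so all tests $z>0$ still succeed, and the timers are now exact. Any completed counter test shows that $Z$ has a length. By Lemma 17(1), its answer is then correct. So the machine halts.

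Conversely, suppose that the machine halts in $n$ steps. Lemma 17(2) gives a timer of length at least $n$, and hence an accepting execution with all gains equal to $\theta$. To build a point $\sum_jm_jv_j$, we follow the integer vectors $\lfloor sm\rfloor$ for $s$ from $0$ to $1$, one coordinate at a time. This stays within $\sum_j\|v_j\|$ of the segment from $0$ to that point. So some $R$ depending only on $\theta$ suffices.

The execution is finite, and all its tests and range conditions are strict. It therefore survives a small decrease of all gains.

*From programs to TAs.* Let $T=2R+\Lambda$. Each variable $z$ has two clocks $\alpha_z$ and $\beta_z$, which are reset whenever they reach $T$. The *phase* of a clock is the time of its last reset, modulo $T$. We maintain

$$z\equiv\mathrm{phase}(\beta_z)-\mathrm{phase}(\alpha_z)\pmod T .$$

To advance a phase by $\lambda\le\Lambda$, the TA waits until the clock is $0$, waits $\lambda$ more time units, and resets it. Additions advance $\beta_z$, and subtractions advance $\alpha_z$. To copy a phase, the TA resets one clock when the other is $0$.

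An auxiliary clock measures $z\bmod T$ as the delay, shorter than $T$, from an instant with $\alpha_z=0$ to an instant with $\beta_z=0$. The test $z>0$ becomes $z\bmod T\in(0,R)$. After each update, the TA checks that $z\bmod T\notin[R,T-R]$. This interval has length $\Lambda$, so no update can jump over it, and the check enforces the range.

The TA has two modes, which use the same single output label.

- The *worker* emits its output at time $0$, waits until time $T$, and runs the program. It reads one input at the start and one at the end of each gain.
- The *reference* emits its output at time $1$. It then reads any number of such pairs of inputs, at arbitrary times, with both inputs of a pair simultaneous.

Runs in the same mode have $d_{\rm out}=0$, and runs in different modes have $d_{\rm out}=1$. A worker run with gains $\lambda_i$ is at input distance at least $\frac12\max_i\lambda_i$ from every reference run. The reference run that uses the midpoints of the gains attains this distance.

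Hence the TA is not $K$-robust iff some accepting execution has all gains below $2/K=\theta$, that is, iff the machine halts. ∎

**Corollary 19.** For a fixed algebraic $K>0$, $K$-robustness is decidable iff $K$ is rational. No algorithm returns, for every TA, the set of rational $K$ for which it is $K$-robust as a finite union of intervals with algebraic endpoints.

*Proof.* The first claim combines Theorems 13 and 18. For the second, a TA is $\sqrt2$-robust iff it is $K$-robust for all rational $K>\sqrt2$. Such a description would decide this. ∎

## 7 Conclusion and perspectives

Over finite runs and for the largest timestamp difference, rational Lipschitz bounds and uniform continuity are decidable for all timed automata. For bounded jitter, checking a Lipschitz bound has the same complexity as reachability. These results do not go through exact parameter synthesis, which Corollary 19 rules out in its usual form.

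Several questions remain open. We did not determine the complexity of the continuity problems. Our coNExpTime lower bound uses a constant $K$ of exponential value, so the complexity for a fixed $K$ and unbounded jitter may be lower. We did not treat infinite runs, or distances that let different inputs overtake each other. Finally, Lemma 7 uses only the fact that one arc decreases with $\delta$. It may therefore also yield decidable fragments of Ext-HyperPTCTL with parameters inside $\mathit{LAST}$.

## A Omitted proofs

### A.1 Proof of Lemma 12

By adding transitions of weight $0$ that empty the counter, we may assume that runs end with $c=0$. Let $N$ be the number of states, and fix $\gamma$. A configuration is *extreme* if $c\le N$ or $c\ge\gamma-N$. There are at most $2N(N+1)$ extreme configurations, and they include both ends of every run.

A path is *flat* if it has the form $\alpha_0\beta_1^{n_1}\alpha_1\cdots\beta_k^{n_k}\alpha_k$, where the total length of the $\alpha_i$ and $\beta_i$ is at most a fixed polynomial in $N$.

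*Flattening.* Take a $\gamma$-run. Among the $\gamma$-runs with the same length and weight, choose one with the largest number of visits to extreme configurations. We show that each piece between two consecutive visits can be made flat.

A piece with at most two transitions is flat. Otherwise, drop its first and last transitions. The remaining path has $N<c<\gamma-N$ throughout, so it uses only transitions guarded by $0<c<\gamma$.

Classify the cycles of such transitions of length at most $N$ by their base state, length, effect and weight. There are $O(N^4)$ classes, and we fix a representative of each. We maintain the path as a *skeleton*, with powers of representatives inserted at the first occurrences of states. Initially the skeleton is the whole path.

Suppose that the skeleton has more than $N^2+N$ positions. Then it has $N+1$ consecutive positions none of which is a first occurrence, and two of them carry the same state. We cut out the cycle between these two. We insert its representative at the first occurrence of that state, next to any earlier copies of the same representative.

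This preserves the endpoints, the length and the weight. Each new counter value is within $N$ of an old one, so $0<c<\gamma$ still holds and the path is valid. By maximality, it visits no extreme configuration. We can therefore repeat the operation until the skeleton has at most $N^2+N$ positions. The piece is then flat.

*Short certificates.* The run is now a walk in the graph whose vertices are the extreme configurations and whose arcs are flat paths. Delete simple cycles from this walk one at a time. If none has positive weight, we obtain a simple path of at least the original weight. Otherwise, we obtain a simple cycle of positive weight, with simple paths from the start to it and from it to the end. This second case yields $\gamma$-runs of arbitrarily large weight.

In both cases, polynomially many flat paths suffice. We guess their words $\alpha_i$ and $\beta_i$, and leave $\gamma\ge1$ and the exponents $n_i\ge1$ as integer unknowns.

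Counter values and weights are linear in these unknowns. The guards and the range $[0,\gamma]$ are convex, so inside $\beta_i^{n_i}$ it suffices to check the first and last iterations. We add the required inequality on the weight in the first case. In the second case, we require the cycle to return to the same configuration with positive weight. The result is an integer linear program of polynomial size, whose feasibility is in NP. ∎

### A.2 Proof of Lemma 16

Let $M$ be the companion matrix of the minimal polynomial of $\theta$. The eigenvalue $\theta$ is simple, so it has real right and left eigenvectors $x$ and $y$ with $y\cdot x=1$.

Choose a basis of vectors close to $x$ such that $x$ lies in the interior of their cone. These conditions are open, so the basis can be rational. In this basis, $M$ is rational, and $x$ and $y$ have positive entries. The map $\theta I-M$ has kernel $\mathbb Rx$ and image $H$, and it is a bijection on $H$.

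Let $u_j=x-e_j/y_j$, where $e_j$ is the $j$-th unit vector. These vectors lie in $H$, span $H$, and satisfy $\sum_jx_jy_ju_j=0$. Since $x_jy_j<1$, they have the sign pattern (2).

Write $u_j=(\theta I-M)w_j$ with $w_j\in H$, and put $b_j=sx+w_j$ for a large $s$. Then $\sum_jx_jy_jb_j=sx$, and:

- the $b_j$ have positive entries and form a basis;
- $x$ is a combination of the $b_j$ with positive coefficients;
- the vectors $v_j=(\theta I-M)b_j$ have the sign pattern (2).

These conditions are open, so we may perturb the $b_j$ to rational vectors. After multiplication by a common positive integer, both $b_j$ and $a_j=-Mb_j$ are integral. This gives (1) and (2).

Write $x=\sum_j\xi_jb_j$ with $\xi_j>0$. The rational linear forms that vanish at $x$ form a proper subspace invariant under $M$. The characteristic polynomial of $M$ is irreducible, so this subspace is zero. Hence the $\xi_j$ are linearly independent over $\mathbb Q$.

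The linear map $m\mapsto\sum_jm_jv_j$ sends $\mathbb R^r$ onto $H$ and has kernel $\mathbb R\xi$. As $r\ge2$, this kernel has no nonzero integer point, which gives injectivity.

Finally, take a point $\sum_j\zeta_jv_j$ of $H$. By Kronecker's theorem, $\zeta+s\xi$ comes arbitrarily close to $\mathbb Z^r$ for arbitrarily large $s$. For large $s$, the nearby integer points lie in $\mathbb N^r$, and their images approach the given point. This gives density. ∎

### A.3 Proof of Lemma 17

(1) In an expired timer, $y\cdot z^j=0$ forces $z^j_j<0$ for every $j$. So no step is enabled.

An enabled step $j$ stays enabled when another step is taken, because $v_i$ has a positive $j$-th entry for $i\ne j$. Hence a step $j$ that is enabled at the start occurs in the sequence that leads to expiry.

Move its first occurrence to the front. The steps that preceded it differ from $j$, so they remain enabled, and the final timer is unchanged. Thus any step turns a timer of length $n$ into one of length $n-1$. The claim follows by induction.

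(2) Let $V=\sum_j\|v_j\|_\infty$, and let $Q$ be the set of points of $H$ with all entries at least $-V$. It is bounded, because $y$ is positive.

Fix $\eta>0$. Start at $z=v_1$ and, as long as some entry $z_j$ exceeds $\eta$, add such a $v_j$. This process stays in $Q$.

The process terminates. By density, there is $m\in\mathbb N^r$ such that all entries of $v_1+\sum_im_iv_i$ are at most $\eta$. Suppose that $v_j$ has been added exactly $m_j$ times, and each other $v_i$ at most $m_i$ times. Then the $j$-th entry is at most $\eta$, so $v_j$ cannot be added next. Hence no $v_j$ is ever added more than $m_j$ times.

The number of additions tends to infinity as $\eta\to0$. Indeed, by injectivity, each point $v_1+\sum_im_iv_i$ with $m\in\mathbb N^r$ is nonzero, and so has a positive entry. Only finitely many such points can be reached within a given number of additions.

Let $z^*$ be the final point. Its entries are at most $\eta$. Subtracting $z^*$ from the trajectory gives a trajectory from $v_1-z^*$ to $0$ inside $Q-Q$. In it, each $v_j$ is added at a point whose $j$-th entry is positive.

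For a small $\varepsilon>0$, choose each $z^h\in\mathcal D$ sufficiently close to $v_1-z^*+\varepsilon v_h$. The same sequence of steps is then enabled for the timer $(z^1,\dots,z^r)$. It takes each $z^h$ close to $\varepsilon v_h$, whose entries other than the $h$-th are positive. So the timer expires. All its points stay within distance $1$ of $Q-Q$, and we take this neighbourhood as $U$. ∎
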